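# An Asymptotically Optimal Privacy Attack by the Proposing Side in Stable Marriage

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching service that can be run repeatedly may reveal the rankings entrusted to it. Fahrenkrog-Petersen, Figiel, Melnyk, Milentijević and Schmid showed that $n$ colluding proposers can recover the fixed, complete preference lists of $n$ honest agents from $n^2$ runs of the Gale-Shapley algorithm.

We show that $\Theta(n)$ runs are necessary and sufficient in the same model when the attacker may use randomness. Our attack takes polynomial time, always outputs the correct lists, and uses $O(n)$ runs in expectation and with high probability. Every error-free attack needs $n$ runs in the worst case, even to learn only the first choices. We also give a deterministic attack with $O(n\log n)$ runs. Both attacks work against every stable matching algorithm if the colluding side has fewer than $n$ agents, or if it has $n$ agents who may submit incomplete lists.

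## 1 Introduction

Clearinghouses for residency positions and school seats ask their participants for rankings that are meant to stay confidential. A hospital that knows how applicants rank it can use this knowledge against them. Keeping the submitted lists secret does not remove this danger, since the matching itself carries information about the lists.

Fahrenkrog-Petersen et al. [1] studied this leakage when one side of the market colludes and the matching is computed repeatedly. Their Theorem 1 states that colluding proposers in the Gale-Shapley algorithm can learn all lists of the $n$ honest agents in $n^2$ iterations. The attack reads one entry per iteration, and their simulations did not, in general, find a faster rate. This leaves open how many iterations a full reconstruction requires.

**Our Contribution.** We determine this number up to a constant factor. As in [1], the whole dishonest side colludes, and the honest lists are strict, complete and fixed. We prove the following:

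- If the dishonest side proposes, a randomized attack learns all lists without error in $O(n)$ iterations, in expectation and with high probability (Theorem 3).
- A deterministic attack does so in $O(n\log n)$ iterations (Theorem 2).
- Against any stable matching algorithm, an error-free attack needs $n$ iterations in the worst case just to learn the first choices. An attack with error probability $1/3$ needs $n/3$ iterations (Theorem 1).
- Both upper bounds hold against every stable matching algorithm if there are fewer than $n$ dishonest agents, or if there are $n$ and they may submit incomplete lists.

In these settings, learning everything therefore costs only a constant factor more than learning the first choices. The constant in our linear bound is large, and we have not tried to optimize it.

**Example.** Let four colluding proposers submit the following lists.

| Proposer | List |
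|---|---|
| $d_1$ | $h_1\succ h_3\succ h_4\succ h_2$ |
| $d_2$ and $d_3$ | $h_1\succ h_2\succ h_3\succ h_4$ |
| $d_4$ | $h_2\succ h_3\succ h_4\succ h_1$ |

Then $h_1$ receives its favorite from the menu $\{d_1,d_2,d_3\}$, and $h_2$ receives its favorite from what remains of $\{d_2,d_3,d_4\}$. If the output contains $(h_1,d_2)$ and $(h_2,d_3)$, the attacker learns three comparisons. It does not learn how $h_2$ ranks $d_2$, because $h_1$ took $d_2$ first.

This interference is the main difficulty. A linear attack must gain $\Omega(n\log n)$ bits per iteration on average, while disjoint menus yield only $O(n)$ bits. The menus must therefore be large and overlap, even though the honest agents may all want the same partners.

## 2 Related Work

Stable marriage goes back to Gale and Shapley [2]. The attack model is due to [1], and their $n^2$ bound is the best previous bound we know for arbitrary preferences. They also learn all first choices in $n$ iterations, and all lists in $n$ iterations when the lists are identical. Our lower bound shows that these two attacks are exactly optimal. Their $n^2$ attack lets one honest agent choose from a prescribed set. Our Lemma 1 extends this idea to many agents at once.

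On the positive side, [1, Theorem 2] shows that letting the honest side propose can hide everything beyond the first choices in a balanced market with complete lists. Our results show that a single surplus honest agent removes this protection. Ashlagi, Kanoria and Leshno [4] found a similarly strong effect of one extra agent on the ranks obtained in random markets. Cryptographic protocols such as Golle's [5] hide the computation but release the matching, which is all that our attacks use.

Unknown preferences have also been studied with other kinds of feedback. In [6, 7], a learner suggests matchings and is shown blocking pairs. Bampis et al. [8] ask single agents for comparisons or for their favorite in a set. These works aim to find a stable matching. Blum, Mansour and Morgenstern [9] give mistake bounds for predicting the allocations of priority-based mechanisms.

We borrow several algorithmic ideas. We use the sorting network of Ajtai, Komlós and Szemerédi [10] and Leighton's Columnsort [11]. Spreading congestion by random delays is familiar from Leighton, Maggs and Rao [12]. Sorting a random half, inserting the rest approximately and then repairing the order appears in noisy sorting, for example in Geissmann et al. [13]. Our analysis uses Lindley's queueing recursion [14].

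## 3 Privacy Attacks

### 3.1 Model

**Stable matching.** There is a set $H$ of honest agents and a set $D$ of dishonest agents, with $2\le |D|\le |H|=n$. Each $h\in H$ has a strict order $\succ_h$ on all of $D$, and the matrix $\Pi^H$ collects these orders. Each $d\in D$ submits a strict list over $H$, which is complete unless stated otherwise. An agent prefers any listed partner to being single and is never matched to an unlisted one. A matching is *stable* if it has no *blocking pair*, that is, no two agents who prefer each other to their assignments.

**Centralized privacy attack.** One attacker controls $D$. In an *iteration*, it submits lists for all of $D$ and sees the stable matching computed by the server. The matrix $\Pi^H$ is fixed before the attack starts. The attacker may be adaptive and randomized, and its cost is the number of iterations.

**Exposed markets.** We call the market *exposed* in each of three cases:

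- **(A)** $|D|=n$, and the server runs the Gale-Shapley algorithm with $D$ proposing.
- **(B)** $|D|<n$, and the server returns any stable matching.
- **(C)** The dishonest agents may submit incomplete lists, and the server returns any stable matching.

Case (A) is the setting of [1, Theorem 1].

## 4 Theoretical Results

### 4.1 Known Tools

**Stable matchings.** The Gale-Shapley algorithm returns a stable matching in which each proposer does at least as well as in any other stable matching [2]. All stable matchings of an instance leave the same agents single [3].

**Sorting.** There is a polynomial-time constructible network that sorts $\ell$ keys with $O(\log \ell)$ layers of disjoint comparisons [10]. If $s$ divides $w$ and $w\ge 2s^2$, Columnsort sorts $ws$ keys in four sorting steps, interleaved with fixed rearrangements. Each sorting step sorts disjoint groups of at most $w$ keys [11].

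**Concentration.** Let $S$ be a sum of at most $N$ independent random variables with values in $[0,1]$. For $\nu\ge \mathbb E S$ and $\lambda>0$, the Chernoff and Hoeffding bounds [15] give
$$\Pr[S>2\nu]\le e^{-\nu/3}, \tag{1}$$
$$\Pr[|S-\mathbb E S|\ge \lambda]\le 2e^{-2\lambda^2/N}. \tag{2}$$
Throughout, $\kappa=n^{1/10}$, and *with high probability* (w.h.p.) means with probability $1-e^{-\Omega(\kappa)}$. Polynomially many such events hold simultaneously w.h.p.

### 4.2 Algorithm-Independent Lower Bounds

We begin with limits that apply however the server selects its stable matching.

**Theorem 1.** *The following hold for every stable matching algorithm and every randomized attack.*

1. *If the attack always outputs all first choices correctly, it needs at least $n$ iterations when the honest lists are identical.*
2. *If it uses at most $T$ iterations and, for every $\Pi^H$, outputs all first choices with probability at least $1-\varepsilon$, then $T\ge(1-2\varepsilon)n$.*
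3. *If $|D|=n$, all lists are complete and the attack uses at most $T$ iterations, it recovers a uniformly random $\Pi^H$ with probability at most $(n!)^{T-n}$.*

*Parts 1 and 2 also hold if incomplete dishonest lists are allowed.*

*Proof.* Let $\Pi$ be the matrix in which every list is $d_1\succ d_2\succ\cdots$. Obtain $\Pi_h$ from $\Pi$ by exchanging $d_1$ and $d_2$ in the list of $h$.

Consider an iteration in which $d_1$ does not rank $h$ first. Under both matrices, $d_1$ and its first choice rank each other first, so they are matched. (If the list of $d_1$ is empty, it stays single.) After these agents are removed, all honest lists equal $d_2\succ d_3\succ\cdots$ under both matrices. Stability then forces $d_2$ to receive its best remaining choice, followed by $d_3$, and so on. The server thus returns the same matching for $\Pi$ and $\Pi_h$.

Fix the attacker's random choices, and suppose that it uses at most $T<n$ iterations on $\Pi$. At least $n-T$ agents $h$ are never ranked first by $d_1$. For each of them, the attack gives the same output on $\Pi_h$ as on $\Pi$. If it is right on $\Pi$, it is therefore wrong on at least $n-T$ of the matrices $\Pi_h$. This proves part 1. Averaging over the random choices gives $\varepsilon n\ge(1-\varepsilon)(n-T)\ge n-T-\varepsilon n$, which proves part 2.

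For part 3, each iteration has at most $n!$ outcomes. With its random choices fixed, the attack can output at most $(n!)^T$ of the $(n!)^n$ matrices. ∎

### 4.3 Menu Queries and a Deterministic Attack

We next show how to question many honest agents in one iteration. A *menu query* consists of distinct honest agents $h_1,\dots,h_k$ and menus $S_1,\dots,S_k\subseteq D$. Each menu must contain a *guard*, an element that lies in no other menu. The *pick* $p_i$ is the favorite of $h_i$ in $S_i\setminus\{p_1,\dots,p_{i-1}\}$. The guard ensures that this set is nonempty.

**Lemma 1.** *In an exposed market, one iteration reveals all picks of a menu query.*

*Proof.* Call the honest agents outside the query *idle*, and call a pair $(h_i,d)$ *forbidden* if $d\notin S_i$. Each $d\in D$ submits a list with three parts:

1. the agents $h_i$ with $d\in S_i$, by increasing index;
2. the idle agents, in a fixed order;
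3. the remaining agents, who are omitted in case (C).

We first claim that a stable matching without forbidden pairs contains every pair $(h_i,p_i)$. Suppose this holds for all indices below $i$. Every agent that $p_i$ ranks above $h_i$ is some $h_j$ with $j<i$, and is matched to $p_j\ne p_i$. Moreover, $h_i$ is single or has a partner in $S_i\setminus\{p_1,\dots,p_{i-1}\}$. Hence $h_i$ and $p_i$ block unless they are matched together. This proves the claim and settles case (C).

For the other cases, let $M_0$ consist of the pairs $(h_i,p_i)$ and a stable matching between the idle agents and $D\setminus\{p_1,\dots,p_k\}$. Since $|D|\le n$, all of $D$ is matched, and no pair of $M_0$ is forbidden.

To see that $M_0$ is stable, suppose $d$ prefers $h$ to its partner. If $h=h_i$, then $d\in S_i\setminus\{p_1,\dots,p_i\}$, so $h_i$ prefers $p_i$ to $d$. If $h$ is idle, then so is the partner of $d$, and $(h,d)$ does not block by the choice of $M_0$.

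In case (A), every $d$ does at least as well as in $M_0$, so the output has no forbidden pair. In case (B), $M_0$ leaves some idle agent single. This agent is also single in the output, and it would block with any $d$ in a forbidden pair. The claim therefore applies in both cases. ∎

A *comparison* $(h,d,d')$ asks whether $d\succ_h d'$. Comparisons can be made in batches.

**Lemma 2.** *In an exposed market, a set of comparisons in which every agent occurs at most $L$ times can be answered in at most $3L$ iterations.*

*Proof.* Each comparison shares an agent with at most $3(L-1)$ others. Greedy coloring splits the set into at most $3L$ classes in which no agent repeats. Each class is a menu query with disjoint two-element menus. ∎

A *task* $x$ consists of an honest agent $h_x$ and a set $X_x\subseteq D$. To *solve* it is to learn how $h_x$ orders $X_x$. We discard tasks with empty sets. A family of tasks has *load* at most $\Delta$ if every $d\in D$ lies in at most $\Delta$ of its sets and $\sum_{x:h_x=h}|X_x|\le\Delta$ for every $h\in H$.

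**Theorem 2.** *In an exposed market, a family of load at most $\Delta\le n$ can be solved deterministically in polynomial time with $O(\Delta\log n)$ iterations. In particular, $O(n\log n)$ iterations suffice to learn $\Pi^H$.*

*Proof.* Run the sorting network on all tasks, one layer at a time. Each agent occurs in at most $\Delta$ comparisons per layer, so Lemma 2 gives the bound. For the last statement, use the tasks $(h,D)$ for $h\in H$. ∎

### 4.4 The Guarded-Sweep Attack

To remove the logarithm, we extend the known order of a random half of each task to the whole task in $O(\Delta)$ iterations. The known elements serve as guards, from best to worst. An unknown element can be picked only after the guard has dropped below it, and it is usually picked soon afterwards. The time of its pick thus nearly determines its position.

Let $n$ be sufficiently large, let $n/\log n\le\Delta\le n$, and put
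$$w=2\lceil n^{1/3}\rceil^2,\qquad \mu=\frac{\Delta}{w},\qquad \beta=\sum_{b\ge1}3b^3(7/8)^{b-1},\qquad m=10\lceil 6\beta\mu\rceil .$$
Here $\beta\ge 1$ is an absolute constant, and $\mu\ge\kappa$.

The input is a family of tasks with $|X_x|\le w$, listed in a fixed order. Each element of each $X_x$ is put independently, with probability $1/2$, into a *sample* $C_x$. The other elements form $U_x$. The attacker is given the order of $h_x$ on $C_x$. Within task $x$, "better" always refers to $\succ_{h_x}$.

**Schedule.** The sweep has $2w$ *phases*. Each phase has 45 *stages*, and each stage has $m$ iterations, called *slots* $1,\dots,m$. The attacker makes the following independent choices once, at the start:

- Each task $x$ receives a uniform *delay* $\delta_x\in\{0,\dots,w-1\}$.
- For each $d\in D$ and each slot number $\sigma$, the agent $d$ is *reserved* in $\sigma$ with probability $1/2$.

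For $j=1,\dots,|C_x|$, task $x$ is *active* in phase $\delta_x+j$. Its guard in that phase is the $j$-th best element of $C_x$.

**One stage.** Each active task draws a slot uniformly and independently. A task that draws $\sigma$ is *admitted* if its guard is reserved in $\sigma$ and no earlier task that drew $\sigma$ has the same honest agent or the same guard. Its menu consists of its guard and all elements of $U_x$ that it has not yet picked and that are not reserved in $\sigma$.

The tasks admitted to a slot have distinct honest agents and distinct guards. Their guards are reserved and their other menu entries are not. Taken in the fixed order, they therefore form a menu query, which we execute by Lemma 1.

**Tentative lists.** After the sweep, form a list $L_x$ as follows. For each guard from best to worst, write down the elements of $U_x$ that $x$ picked in the phase of that guard, followed by the guard. Append the elements of $U_x$ that $x$ never picked.

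**Repair.** Proceed in passes. In each pass, use Lemma 2 to compare, in all lists, the adjacent entries that were not compared in an earlier pass. Then swap in each list a maximal set of disjoint adjacent pairs that are out of order. Stop after a pass without swaps.

**Observation 1.** *In an exposed market, Guarded-Sweep always solves all tasks, whatever their load. The sweep uses at most $90wm=O(\Delta)$ iterations.*

Indeed, each swap removes an inversion, and the repair stops only when all lists are sorted.

### 4.5 Analysis of the Guarded-Sweep Attack

It remains to bound the cost of the repair. Fix an exposed market, a matrix $\Pi^H$, and an input family of load at most $\Delta$. Probabilities are taken over both the samples and the sweep. The objects defined below depend on $\Pi^H$ and are used only in the analysis.

**Favorable slots.** An element of $U_x$ is *waiting* in an active task $x$ if it is better than the current guard and $x$ has not picked it in an earlier stage. Since its guard is always available, an admitted task picks either its guard or a waiting element.

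Suppose $x$ has guard $g$ and best waiting element $u$. Call slot $\sigma$ *favorable* for $x$ in this stage if both of the following hold:

- $g$ is reserved in $\sigma$, and $u$ is not;
- no earlier task that drew $\sigma$ has honest agent $h_x$, has guard $g$, or has $u$ waiting.

If $x$ draws a favorable slot, it is admitted and $u$ is in its menu. No earlier task in that query picks $u$, since $u$ is neither its guard nor waiting in it. Hence $x$ picks $u$. If nothing is waiting in $x$, we call no slot favorable.

**Independent coins.** For each task $x$, each $e\in X_x$ and each $r\in\{1,\dots,45\}$, toss a coin $(x,e,r)$ that shows heads with probability $1/10$. The coins are independent of each other and of the samples, delays and reservations.

We generate the slot draws from these coins, in task order. Suppose $x$ draws in stage $r$ of the phase with guard $g$. Let $G$ be the set of its first $m/10$ favorable slots if there are that many, and let $G=\{1,\dots,m/10\}$ otherwise. Draw uniformly from $G$ if coin $(x,g,r)$ shows heads, and uniformly from the other slots if it shows tails.

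The set $G$ is determined by the samples, delays, reservations and earlier draws, and the coin is independent of all of these. Conditioned on them, every slot thus has probability $1/m$. So this construction gives exactly the distribution of the attack.

**Blocks.** Fix a task $x$, and let $e_1,\dots,e_\ell$ be the elements of $X_x$ from best to worst. Let $Z_i$ be the number of heads among the 45 coins of $(x,e_i)$. Define
$$Y_i=\begin{cases}1&\text{if } e_i\in U_x,\\-Z_i&\text{if } e_i\in C_x,\end{cases}\qquad Q_0=0,\qquad Q_i=\max\{0,Q_{i-1}+Y_i\}.$$
For $i\ge1$, the equality $Q_i=0$ implies $e_i\in C_x$. Cut the sequence $e_1,\dots,e_\ell$ after each $e_i$ with $Q_i=0$, and call the pieces *blocks*. For $d\in X_x$, let $B_x(d)$ be the largest size among the block of $d$ and its at most two neighboring blocks.

The blocks of a task depend only on its own sample and coins. They are therefore independent across tasks, although the tasks interfere during the sweep. We first show that blocks are short.

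**Lemma 3.** *For every task $x$, every $d\in X_x$ and every $b\ge1$,*
$$\Pr[B_x(d)=b]\le 3b(7/8)^{b-1}.$$
*In particular, $\mathbb E B_x(d)\le\beta$, and w.h.p. $B_x(d)\le\kappa$ for all $x$ and $d$.*

*Proof.* The $Y_i$ are independent, and
$$\mathbb E\,(3/2)^{Y_i}=\frac34+\frac12\left(\frac{29}{30}\right)^{45}\le\frac34+\frac12e^{-3/2}\le\frac78 .$$
If $\{e_{a+1},\dots,e_{a+b}\}$ is a block, then $Q_a=0$ and $Q_{a+1},\dots,Q_{a+b-1}>0$. Hence $Y_{a+1}+\dots+Y_{a+b-1}\ge0$. For fixed $a$, Markov's inequality bounds the probability of this event by $(7/8)^{b-1}$.

If $B_x(e_i)=b$, the block of $e_i$ has size at most $b$, so there is such a block with $i-2b\le a\le i+b-1$. A union bound over these $3b$ values proves the inequality. The other claims follow by summation, since there are at most $n^2$ pairs $(x,d)$. ∎

The next lemma confines the errors of the sweep to the blocks.

**Lemma 4.** *W.h.p., every tentative list $L_x$ consists of the blocks of $x$ in their true order, with each block permuted internally.*

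*Proof.* We first show that three properties hold w.h.p.

- **(E1)** For all distinct $g,u\in D$, there are at least $m/5$ slots in which $g$ is reserved and $u$ is not.
- **(E2)** In each phase, each honest agent has at most $2\mu$ active tasks.
- **(E3)** In each phase and for each $d\in D$, at most $2\beta\mu$ active tasks contain $d$ and have their guard in the same block as $d$.

The count in (E1) is binomial with parameters $m$ and $1/4$. By (2), it is below $m/5$ with probability at most $2e^{-m/200}$.

For (E2), task $x$ is active in a given phase with probability at most $|X_x|/w$. The count therefore has mean at most $\mu$.

For (E3), fix a phase and condition on the sample and coins of a task $x$ containing $d$. At most $B_x(d)$ of its $w$ possible delays put the guard of this phase in the block of $d$. By Lemma 3, the count has mean at most $\Delta\beta/w=\beta\mu$.

The last two counts are sums of indicators that are independent across tasks, so (1) applies. Since $m\ge\mu\ge\kappa$, a union bound gives (E1)–(E3) w.h.p. Assume from now on that they hold. We prove the following by induction over the phases, for all tasks at once:

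> $(*)$ When the phase in which task $x$ has guard $e_i$ ends, at most $Q_i$ elements of $U_x$ that are better than $e_i$ have not been picked by $x$.

Suppose $(*)$ holds for all phases before $\tau$. If $u$ is waiting in a task $y$ during phase $\tau$, then $u$ lies in the same block as the guard of $y$. Otherwise, the block of $u$ ends with an element $e_c$ that is better than this guard and has $Q_c=0$. Then $e_c$ was an earlier guard of $y$, and $(*)$ says that $y$ has already picked $u$, a contradiction.

By (E3), any given element is therefore waiting in at most $2\beta\mu$ tasks in any stage of phase $\tau$. Also by (E3), any given element is the guard of at most $2\beta\mu$ tasks. Each task draws only one slot per stage. Using (E1) and (E2), a task with a waiting element has at least
$$m/5-2\mu-4\beta\mu\ge m/10$$
favorable slots. Whenever its coin shows heads, it thus picks a waiting element.

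Let $e_i$ be the guard of $x$ in phase $\tau$. Let $e_a$ be its previous guard, with $a=0$ if there is none. The elements $e_{a+1},\dots,e_{i-1}$ lie in $U_x$, so at most $Q_a+(i-1-a)=Q_{i-1}$ elements are waiting when the phase begins. No element starts waiting during the phase, and $Z_i$ of its coins show heads. At most $\max\{0,Q_{i-1}-Z_i\}=Q_i$ elements remain at the end. This proves $(*)$.

Finally, let $i\ge1$ satisfy $Q_i=0$. By $(*)$, every element better than $e_i$ precedes $e_i$ in $L_x$. No worse element precedes it, because an element of $U_x$ is picked only when it is better than the current guard. The first $i$ entries of $L_x$ are thus $e_1,\dots,e_i$ in some order. This holds at every cut, which proves the lemma. ∎

Short blocks make the repair cheap for every agent simultaneously.

**Lemma 5.** *W.h.p., Guarded-Sweep uses $O(\Delta)$ iterations in total.*

*Proof.* By Observation 1, we only need to consider the repair. Assume the conclusion of Lemma 4 and that all $B_x(d)\le\kappa$. Then every swap stays inside a block. An unsorted block contains an adjacent pair that is out of order, so by maximality it loses an inversion in every pass until it is sorted. A block of size $b$ can therefore have swaps only in the first $\binom b2$ passes.

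Suppose two entries of $L_x$ are compared in pass $t\ge2$. They were not adjacent when pass $t-1$ began, so one of them moved in that pass. Its block has a size $b$ with $b^2\ge2(t-1)\ge t$, and the other entry lies in the same or a neighboring block. Hence both entries $d$ satisfy $B_x(d)^2\ge t$. This inequality is trivial for $t=1$. In particular, no comparison is made after pass $\kappa^2$.

For $v\in H\cup D$, let $W(v,t)$ count the pairs $(x,d)$ with $d\in X_x$, $v\in\{h_x,d\}$ and $B_x(d)^2\ge t$. An entry has at most two neighbors, so $v$ occurs in at most $2W(v,t)$ comparisons in pass $t$. Put
$$\rho_t=\sum_{b:\,b^2\ge t}3b(7/8)^{b-1},\qquad\text{so that}\qquad\sum_{t\ge1}\rho_t=\beta .$$

We bound $W(v,t)$ without conditioning on the events assumed above. Grouped by task, $W(v,t)/w$ is a sum of independent variables in $[0,1]$. By Lemma 3 and the load bound, its mean is at most $\mu\rho_t$. Applying (1) with $\nu=\mu\rho_t+\kappa$ shows that w.h.p.
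$$W(v,t)\le2(\Delta\rho_t+w\kappa)\qquad\text{for all } v \text{ and all } t\le\kappa^2 .$$
All these events hold together w.h.p. By Lemma 2, the repair then uses at most
$$\sum_{t\le\kappa^2}12(\Delta\rho_t+w\kappa)\le12\beta\Delta+12w\kappa^3$$
iterations. This is $O(\Delta)$, since $w\kappa^3=O(n^{29/30})$ and $\Delta\ge n/\log n$. ∎

We can now prove the main result.

**Theorem 3.** *In every exposed market, and in particular when $n$ dishonest agents propose in the Gale-Shapley algorithm, there is a randomized polynomial-time attack that always outputs $\Pi^H$. For every $\Pi^H$, it uses $O(n)$ iterations with probability $1-e^{-\Omega(n^{1/10})}$ and in expectation. It never uses more than $O(n\log n)$ iterations.*

*Proof.* For bounded $n$, use Theorem 2. For large $n$, we first show how to solve a family $\mathcal F_0$ of load at most $n$ whose sets have size at most $w$.

Put $\Delta_i=(2/3)^i n$, and let $z$ be the first index with $\Delta_z<n/\log n$. For $i<z$, obtain $\mathcal F_{i+1}$ from $\mathcal F_i$ by replacing each set $X_x$ with a fresh sample $C_x$. Suppose $\mathcal F_i$ has load at most $\Delta_i$. The load of any one agent in $\mathcal F_{i+1}$ is then a sum of at most $\Delta_i$ independent fair bits. By (2), it exceeds $\Delta_{i+1}$ with probability at most $2e^{-\Delta_i/18}$. Hence w.h.p. every $\mathcal F_i$ has load at most $\Delta_i$.

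Solve $\mathcal F_z$ by Theorem 2, which w.h.p. takes $O(\Delta_z\log n)=O(n)$ iterations. For $i=z-1,\dots,0$, solve $\mathcal F_i$ by Guarded-Sweep with parameter $\Delta_i$. The solution of $\mathcal F_{i+1}$ supplies the orders of the samples.

By Observation 1, these orders are always the true ones, whatever random choices were made at deeper levels. Lemma 5 therefore applies conditionally on any $\mathcal F_i$ of load at most $\Delta_i$. A union bound over the levels shows that w.h.p. the total cost is $O(n)+\sum_i O(\Delta_i)=O(n)$.

To learn the full lists, run one copy of Columnsort for each honest agent, with $s=\lceil n^{1/3}\rceil$ and $w=2s^2$. Pad $D$ to $ws\ge n$ keys with dummies that are ranked last in a known order. In each of the four sorting steps, remove the dummies from the groups. Over all copies, these groups form a family of load at most $n$ with sets of size at most $w$. Solving the four families in turn yields $\Pi^H$. W.h.p. this takes at most $cn$ iterations, for an absolute constant $c$.

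If the attack has not finished after $cn$ iterations, switch to the attack of Theorem 2. This gives the worst-case bound, and the expected cost is at most $cn+e^{-\Omega(\kappa)}\,O(n\log n)=O(n)$. Every iteration is prepared in polynomial time, and each repair has at most $w^2$ passes. The whole attack thus takes polynomial time. ∎

Together with Theorem 1, this determines the cost of reconstruction.

**Corollary 1.** *In an exposed market, the smallest worst-case expected number of iterations of an error-free randomized attack is $\Theta(n)$. This holds both for learning all first choices and for learning all of $\Pi^H$.*

## 5 Conclusion

A colluding proposing side can learn all fixed honest preferences from $O(n)$ expected runs of the Gale-Shapley algorithm. This improves the $n^2$ bound of [1] to the optimal order. Choosing a different stable matching algorithm does not help if the honest side is larger, or if the sides are equal and the attacker may submit incomplete lists.

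Two quantitative questions remain open. For deterministic attacks, our bounds leave a gap between $n$ and $O(n\log n)$. For randomized attacks, the best leading constant is unknown. Our analysis is asymptotic and we have run no experiments, so it also remains to determine how close to $n$ iterations an attacker can get in markets of realistic size.
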